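\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[2]{\lVert #1\rVert_{#2}}
\newcommand{\why}[2]{\stackrel{\texttt{(#2)}}{#1}}

\title{Adversarial Bandit Convex Optimization with Delayed Feedback:\\
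$d^{3/2}\sqrt n+\sqrt{dD}$ Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider adversarial bandit convex optimization over $n$ rounds on a convex
body in $\R^d$. \citet{BJLR} obtained regret $\widetilde O(d^{3/2}\sqrt n)$ when
each noisy loss value is revealed at once. We remove this requirement. An
adaptive adversary may delay the observations by unannounced amounts that sum to
$D$, and our regret is $\widetilde O(d^{3/2}\sqrt n+\sqrt{dD})$ with high
probability, without knowledge of $D$. The undelayed rate therefore survives an
average delay of $d^2$ rounds, and this threshold is optimal up to logarithmic
factors. The delay term is smaller by a factor of $d$ than the one given by the
standard reduction, and it matches the lower bound for a learner that receives
the entire loss function. The algorithm uses two different metrics: estimated
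curvature shapes the exploration, and a self-concordant barrier slows the
movement of the mean.
\end{abstract}

\section{Introduction}
Bandit convex optimization is a game of $n$ rounds on a convex body
$\K\subset\R^d$. An adversary who knows the past selects a convex function
$f_t:\K\to[0,1]$, the learner selects $A_t\in\K$, and the only information
released about $f_t$ is a noisy value of $f_t(A_t)$. \citet[Theorem~2]{BJLR}
proved that regret $\widetilde O(d^{3/2}\sqrt n)$ is attainable with high
probability, provided that each value is available before the next action. We
let the adversary hold the value back for $\tau_t$ rounds, and we put
$D=\sum_t\tau_t$. The assumptions on the body, the losses and the noise are
unchanged.

We give an algorithm with regret $\widetilde O(d^{3/2}\sqrt n+\sqrt{dD})$. For a
common delay $\tau$, the known way to obtain $\sqrt n$ regret is to interleave
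$\tau+1$ copies of an undelayed algorithm, which costs
$\widetilde O(d^{3/2}\sqrt{(\tau+1)n})$. Our bound is
$\widetilde O(d^{3/2}\sqrt n)$ for all $\tau\le d^2$, and for larger $\tau$ it
matches a lower bound up to logarithmic factors. The result also says something
about the undelayed game: the rate $d^{3/2}\sqrt n$ can be reached by a learner
that consults its observations only $n/d^2$ times.

\section{Related Work}
The one-point gradient method of \citet{FKM} has regret of order $n^{3/4}$ for
Lipschitz losses. \citet{BLE} reached $\widetilde O(\mathrm{poly}(d)\sqrt n)$ in
polynomial time, and the exponent of $d$ was later lowered to $5/2$
\citep{L20,L26}. Building on the Newton method of \citet{Fokkema}, \citet{BJLR}
lowered it to $3/2$, as did \citet{mt0} concurrently. \citet{HZ} obtain
$O(d^{3/2}\sqrt n\log^{3/2}(edn))$ at fixed confidence with $O(d^2)$ operations
per round. \citet{RH} prove a lower bound of order $d^{4/3}\sqrt n$ for a fixed
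loss, and \citet{mt0}, as quoted by \citet[Section~2.3]{HZ}, gives a
high-probability lower bound of order $d^{3/2}\sqrt n/\log d$ for large $d$ and
$n\ge d^{10}$. All of this work assumes immediate feedback.

The interleaving reduction is due to \citet{WO} and \citet{JGS}, and it
multiplies the regret by $\sqrt{\tau+1}$. For finitely many actions the cost of
delay is known to be additive \citep{CGM,TCS,ZS}. The same is true for linear
losses: \citet{Ito} obtain $\widetilde O(d\sqrt n+\sqrt{d\tau n})$ for a common
delay, and \citet{vdH} treat variable delays by following the regularized leader
with a self-concordant barrier. For general convex losses, the bounds that we
know to be additive in the delay all have a leading term of order $n^{3/4}$
\citep{HMZ,Bistritz,Wan,RAR}. Theorem~\ref{thm:main} has an additive delay term
and a leading term of order $\sqrt n$.

Several of our ingredients come from these papers. The convex extension is from
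\citet{Fokkema}. The damped quadratic surrogate, the affine tilt of the Gaussian
in Appendix~\ref{app:switch}, the log-determinant bound on the traces, and the
use of the minimizer of the population quadratics to certify a restart are from
\citet{BJLR}. Restarting after negative regret is already used by \citet{BLE},
and \citet{HZ} also restart on a scalar statistic. Barrier regularization
entered bandit problems with \citet{AHR}. Batching delayed updates so that their
noise cancels is an idea of \citet{Wan}, separating the cost of delay from the
variance of the estimates is an idea of \citet{vdH}, and discarding late
observations is an idea of \citet{TCS}. What we add is a barrier that acts on the
mean but not on the exploration, a rule that discards observations according to
the distance travelled by the mean, and a proof that an adaptive adversary cannot
exploit this rule.

\section{Notation and Problem Formulation}
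The learner knows $n$ and the convex body $\K\subset\R^d$. At the start of round
$t$ the adversary fixes a convex loss $f_t:\K\to[0,1]$ and a delay
$\tau_t\in\{0,\dots,n-t\}$, and reveals neither. The learner uses fresh randomness
$\zeta_t$ to pick $A_t\in\K$. The pair $(t,f_t(A_t)+\xi_t)$ is delivered at the end
of round $t+\tau_t$, so observations may arrive out of order. Both $f_t$ and
$\tau_t$ may depend on the whole past, including observations that are still
undelivered. Let $\F_{t-1}$ be generated by $(f_s,\tau_s,\zeta_s,\xi_s)_{s<t}$ and
$(f_t,\tau_t)$, and write $\E_t$ and $\Pp_t$ for conditioning on it. As in
\citet{BJLR}, we assume
\[
 \E_t[\xi_t\mid\zeta_t]=0,\qquad \E_t[\exp(\xi_t^2)\mid\zeta_t]\le2,
\]
and we measure the realized regret
\[
 \Reg_n=\sum_{t=1}^nf_t(A_t)-\inf_{x\in\K}\sum_{t=1}^nf_t(x).
\]
The \emph{backlog} $b_t=|\{s<t:s+\tau_s\ge t\}|$ is known to the learner at the
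start of round $t$. The total delay is $D=\sum_t\tau_t=\sum_tb_t$.

We write $\nm xB^2=x^\top Bx$ for any symmetric $B$, definite or not, and
$\mathbb B_r$ for the centered Euclidean ball of radius $r$. The letter $Z$ denotes
a standard Gaussian vector, and $C$ denotes universal constants. Let
$\pi(x)=\inf\{r>0:x\in r\K\}$. The game is invariant under affine changes of
coordinates, and by \citet[Proposition~13]{BJLR} every convex body has coordinates
in which
\begin{equation}\label{eq:position}
 \mathbb B_1\subseteq\K\subseteq\mathbb B_{2d},\qquad \E\pi(Z)\le C\sqrt{\log(ed)}.
\end{equation}
We use these coordinates throughout. In particular, $\pi$ is $1$-Lipschitz.

\paragraph{The Convex Extension.}
For $\eps\in(0,1/2]$ put $\K_\eps=(1-\eps)\K$ and
\[
 \pi_\eps(x)=\max\Bigl\{1,\frac{\pi(x)}{1-\eps}\Bigr\},\qquad v=\pi_\eps-1,\qquad
 e_t(x)=\pi_\eps(x)f_t\Bigl(\frac{x}{\pi_\eps(x)}\Bigr)+\frac2\eps v(x).
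\]
\begin{lemma}[{\citealp[Lemma~1]{BJLR}}]\label{lem:ext}
The function $e_t$ is convex and $5/\eps$-Lipschitz on $\R^d$, it agrees with
$f_t$ on $\K_\eps$, and $e_t(x)\ge f_t(x/\pi_\eps(x))$ for all $x$.
\end{lemma}
The definitions and the subadditivity of $\pi$ also give
\begin{equation}\label{eq:v}
 0\le e_t\le1+3v/\eps,\qquad v(\mu+w)\le2\pi(w)\quad\text{for }\mu\in\K_\eps,\ w\in\R^d.
\end{equation}

\paragraph{The Barrier.}
Every convex body in $\R^d$ has a self-concordant barrier with parameter $d$
\citep{LY}. Let $\Phi$ be such a barrier for $\K_\eps$, shifted so that
$\min\Phi=0$. We need only the following standard facts \citep[Chapter~2]{NN},
\citep[Chapter~4]{Nes}.
\begin{lemma}\label{lem:barrier}
Let $x\in\operatorname{int}\K_\eps$.
\begin{enumerate}
\item[(i)] If $r=\nm{y-x}{\nabla^2\Phi(x)}<1$, then $y\in\operatorname{int}\K_\eps$ and
$\nabla^2\Phi(y)\succeq(1-r)^2\nabla^2\Phi(x)$.
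\item[(ii)] If $z\in\K_\eps$ and $\theta\in(0,1]$, then
$\Phi(\theta x+(1-\theta)z)\le\Phi(x)+d\log(1/\theta)$.
\item[(iii)] Let $\Psi$ be the sum of $\Phi$ and a convex quadratic, let
$G=\nabla^2\Psi(x)$, and suppose $\Lambda=\nm{\nabla\Psi(x)}{G^{-1}}\le1/2$. Then the
minimizer $x'$ of $\Psi$ satisfies $\nm{x'-x}{G}\le\Lambda/(1-\Lambda)\le2\Lambda$.
\end{enumerate}
\end{lemma}

\section{The Algorithm}
The learner distributes the rounds among copies of Algorithm~\ref{alg:main}. A copy
with inputs $(m,b)$ is called in at most $m$ rounds, all of which have backlog at
most $b$. It has four parts: \emph{Gaussian estimates} that turn an observation
into a quadratic, a \emph{barrier update} after every $b$ calls, a
\emph{discarding rule} for observations that have become stale, and a
\emph{restart test}. Given $\delta\in(0,1/2)$ and a large universal constant $A$,
the parameters are
\begin{equation}\label{eq:par}
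\begin{gathered}
 L=A\log(2nd/\delta),\qquad \rho=d^2L^3,\qquad R=30\sqrt\rho,\qquad
 \lambda=\frac1{2R\sqrt L}=\frac1{60dL^2},\\
 \alpha=dL^2,\qquad \eps=A\sqrt{\frac{dbL}m},\qquad \eta=\frac\rho{m\eps}.
\end{gathered}
\end{equation}
A copy for which $\eps>1/2$ plays $0$ whenever it is called.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{One copy, with budget $m$ and batch size $b$}\label{alg:main}
\While{calls remain}{
 Open an epoch with no pending rounds. Set $\ell=0$, $P_1=L^2I_d$,
 $\Gamma_0(x)=\nm x{P_1}^2$, $J_0=\alpha\Phi+\frac12\Gamma_0$ and $\mu_1=\argmin J_0$\;
 \For{$j=1,2,\dots$}{
  \emph{Batch $j$:} in each of the next $b$ calls, draw $X_t\sim\N(\mu_j,P_j^{-1})$,
  play $A_t=X_t/\pi_\eps(X_t)$, and mark round $t$ as pending\;
  \emph{Update $j$, at the start of the following call:} let $I_j$ be the pending
  rounds whose observations have arrived, and remove their marks\;
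  Set $P_{j+1}=P_j+\eta\lambda\sum_{t\in I_j}H_t$. If $P_{j+1}\not\succ0$, close the epoch\;
  Set $J_j=J_{j-1}+\eta\sum_{t\in I_j}q_t$ and $\mu_{j+1}=\argmin J_j$\;
  Add $s_j$ from \eqref{eq:step} to $\ell$. If $\ell\ge1/4$, discard all pending rounds
  and set $\ell=0$\;
  Set $\Gamma_j(x)=\Gamma_{j-1}(x)+\eta\lambda\sum_{t\in I_j}\nm{x-\mu(t)}{H_t}^2$.
  If $\Gamma_j(\mu_{j+1})\ge48\rho$, close the epoch\;
 }
}
\end{algorithm}

\paragraph{The Gaussian Estimates.}
For a round $t$ in batch $j$, write $\mu(t)=\mu_j$, $P(t)=P_j$ and
$Z_t=P(t)^{1/2}(X_t-\mu(t))$. Let
\[
 F_t(y)=\E_Z\,e_t(y+P(t)^{-1/2}Z),\qquad V_t(y)=\E_Z\,v(y+P(t)^{-1/2}Z),
\]
and let $\bar g_t=\nabla F_t(\mu(t))$ and $\bar H_t=\nabla^2F_t(\mu(t))\succeq0$. With
$Y_t=\pi_\eps(X_t)(f_t(A_t)+\xi_t)$, define
\begin{equation}\label{eq:est}
\begin{aligned}
 g_t&=Y_tP(t)^{1/2}Z_t+\tfrac2\eps\nabla V_t(\mu(t)),\\
 H_t&=Y_tP(t)^{1/2}(Z_tZ_t^\top-I_d)P(t)^{1/2}+\tfrac2\eps\nabla^2V_t(\mu(t)),\\
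 q_t(x)&=\ip{g_t}{x-\mu(t)}+\tfrac\lambda2\nm{x-\mu(t)}{H_t}^2 .
\end{aligned}
\end{equation}
Differentiating the Gaussian density shows that $\E_tg_t=\bar g_t$ and
$\E_tH_t=\bar H_t$. The \emph{population quadratic} $\bar q_t$ is $q_t$ with
$(\bar g_t,\bar H_t)$ in place of $(g_t,H_t)$. The penalty $2v/\eps$ is known to the
learner, so we integrate it instead of sampling it. This keeps the factor $1/\eps$
out of the estimation error.

\paragraph{The Barrier Update.}
The Hessian of $J_j$ is $\alpha\nabla^2\Phi+P_{j+1}$, but only $P_{j+1}$ is used for
sampling. Each of the two terms controls one part of a sum of delayed gradients.
The conditional means can all point in the same direction, but they are small in
the dual norm of the barrier because the losses are bounded on $\K$. The
estimation errors are larger, but they cancel, and the norm of $P_{j+1}^{-1}$ is
enough for them. Leaving $\nabla^2\Phi$ out of the sampling distribution keeps the
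inverse covariance nondecreasing up to a constant factor, which the restart
argument needs.

\paragraph{The Discarding Rule and the Restart Test.}
A gradient that is small in the barrier norm at $\mu(t)$ can be large in the
barrier norm at a distant point. The algorithm therefore records the step lengths
\begin{equation}\label{eq:step}
 s_j=\nm{\mu_{j+1}-\mu_j}{G_j},\qquad G_j=\nabla^2\Phi(\mu_j)+P_{j+1}/\alpha,
\end{equation}
and gives up on all pending rounds each time these lengths add up to $1/4$. We
call this a \emph{flush}. The statistic $\Gamma_j(\mu_{j+1})$ measures how far the new
mean lies from the earlier means, in the directions in which the losses were
curved. We will see that it is large only when the epoch has nonpositive regret.

\paragraph{Assigning Rounds to Copies.}
Let $b^{(k)}=2^k\lceil d^2L^4\rceil$. The \emph{level} of round $t$ is the least $k\ge0$
with $b_t\le b^{(k)}$. The rounds of level $k$ are served by successive copies with
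batch size $b^{(k)}$ and budgets $m=1,2,4,\dots$, each of which takes over when its
predecessor has exhausted its budget.

\paragraph{Computation.}
An update evaluates Gaussian integrals of the known function $v$ and minimizes a
self-concordant function, starting from a point with small Newton decrement. We
treat both operations as exact. Our claims concern regret, and we do not match the
running time of \citet{HZ}.

\begin{theorem}\label{thm:main}
Let $\K\subset\R^d$ be any convex body, let $\delta\in(0,1/2)$, and let
$L=A\log(2nd/\delta)$ for a large enough universal constant $A$. For all adaptively
chosen losses and delays, the learner described above satisfies, with probability
at least $1-\delta$,
\[
 \Reg_n\le50A\Bigl(d^{3/2}L^{5/2}\sqrt n+L\sqrt{dD}\Bigr).
\]
\end{theorem}
Section~\ref{sec:copy} analyzes a single copy, and Appendix~\ref{app:main} adds up
the copies. For $D=0$ the theorem recovers the bound of \citet{BJLR} for general
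bodies, with $L^{5/2}$ in place of $L^5\sqrt{\log(ed)}$, and the learner performs at
most $n/(d^2L^4)$ updates. The second term is necessary up to its logarithmic factor,
by the usual blocking argument \citep{WO,Ito}, which we include in
Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
Let $\K=[-1,1]^d$, $n\ge d(\tau+1)$ and $\tau_t=\min\{\tau,n-t\}$. Every learner has
$\E\Reg_n\ge\frac15\sqrt{d(\tau+1)n}$ for some fixed sequence of affine losses, even if
the whole function $f_t$ is delivered in round $t+\tau_t$.
\end{proposition}

A few very long delays can dominate $D$. As with finitely many actions
\citep{TCS,ZS}, such rounds can be charged individually. The following statement,
proved in Appendix~\ref{app:main}, also covers observations that never arrive in time
to be used.

\begin{corollary}\label{cor:skip}
There is a learner for which, with probability at least $1-\delta$,
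\[
 \Reg_n\le CA\Bigl(d^{3/2}L^3\sqrt n+L\min_{S\subseteq\{1,\dots,n\}}
 \Bigl\{|S|+\sqrt{d\textstyle\sum_{t\notin S}\tau_t}\Bigr\}\Bigr).
\]
\end{corollary}

\section{The Regret of One Copy}\label{sec:copy}
Fix a copy with $m\le n$ and $b\ge d^2L^4=\rho L$, and let $\mathcal C$ be the set of
rounds in which it is called. The event $\{t\in\mathcal C\}$ belongs to $\F_{t-1}$.

\begin{proposition}\label{prop:copy}
With probability at least $1-8ne^{-L}$, for all $x\in\K$ and $n'\le n$,
\[
 \sum_{t\in\mathcal C,\ t\le n'}\bigl(\E_tf_t(A_t)-f_t(x)\bigr)\le8m\eps=8A\sqrt{dbLm}.
\]
\end{proposition}
The left side is at most $m$, so from now on we assume $\eps\le1/2$. Then
\eqref{eq:par} gives
\begin{equation}\label{eq:rel}
 n\ge m\ge4A^2d^3L^5,\qquad \frac1\eps\le n,\qquad m\eps^2=A^2dbL,\qquad
 \frac{\eta b}{\alpha\eps}=\frac1{A^2},\qquad \frac{\eta\lambda b}\eps=\frac1{60A^2}.
\end{equation}
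The constants $C$ below do not depend on $A$, and $A$ is chosen last.

\paragraph{Step 1: The gradients of the population quadratics.}
Call a round $t\in\mathcal C$ \emph{regular} if
$\frac12L^2I_d\preceq P(t)\preceq2n^2I_d$. Put $T_t=\tr(\bar H_tP(t)^{-1})$. For a set $S$
of rounds, write $T(S)=\sum_{t\in S}T_t$, $q_S=\sum_{t\in S}q_t$ and
$\bar q_S=\sum_{t\in S}\bar q_t$. The next lemma is proved in
Appendix~\ref{app:switch}.

\begin{lemma}[Regret switching]\label{lem:switch}
Let $t$ be regular and let $\nm{x-\mu(t)}{P(t)}\le R$. Then $T_t\le1/\eps$, and for every
$y\in\K_\eps$,
\begin{equation}\label{eq:switch}
 \E_tf_t(A_t)-f_t(y)\le\ip{\nabla\bar q_t(x)}{\mu(t)-y}+2T_t+1/n .
\end{equation}
\end{lemma}
We use this inequality in both directions. In Step~7 it bounds the regret. It also
bounds the gradient, because its left side is at least $-1$. Letting $y$ range over
the ellipsoid in Lemma~\ref{lem:barrier}(i) gives
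\begin{equation}\label{eq:dual}
 \nm{\nabla\bar q_t(x)}{\nabla^2\Phi(\mu(t))^{-1}}\le2+2T_t .
\end{equation}

\paragraph{Step 2: The estimation error on adaptively chosen sets.}
The adversary sees $Z_t$ while round $t$ is pending. Through later losses it can
influence whether that round is discarded, so the errors of the retained rounds do
not form a martingale. We deal with this by a bound that is uniform over all sets
that the algorithm can produce. A \emph{window} is a set of the form
\[
 W(t_0,t_1;a_0,a_1)=\{t\in\mathcal C:\ t_0\le t<t_1,\ a_0\le t+\tau_t<a_1\},
 \qquad t_0,t_1,a_0,a_1\in\{1,\dots,n+1\}.
\]
A sequence $u=(u_t)_{t\in S}$ is \emph{admissible} if $\nm{u_t}{P(t)}\le R$ for all
$t\in S$ and, for some $x\in\R^d$, either $u_t=x$ for all $t$ or $u_t=x-\mu(t)$ for all
$t$. Define
\[
 \Delta_S(u,u')=\sum_{t\in S}\ip{g_t-\bar g_t+\lambda(H_t-\bar H_t)u'_t}{u_t}.
\]
Here $g_t$ and $H_t$ are given by \eqref{eq:est} whether or not the learner ever uses
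them.

\begin{lemma}[Uniform estimation]\label{lem:conc}
With probability at least $1-8ne^{-L}$ the following holds for all $k\ge1$. If $S$ is a
union of $k$ windows, all rounds in $S$ are regular, and $u,u'$ are admissible, then
\[
 |\Delta_S(u,u')|\le CR\Bigl(\sqrt{|S|(d+k)L}+(d+k)L^{3/2}\Bigr).
\]
\end{lemma}
The proof is in Appendix~\ref{app:conc}. It matters that the bound involves $d+k$.
Adding separate bounds for the $k$ windows would give $dk$, which is too large for
Step~3. We work on the event of Lemma~\ref{lem:conc}, and the rest of the argument
is deterministic.

\paragraph{Step 3: Comparing the sampled and population quantities.}
Fix an epoch. Let $B_j$ be the rounds of its first $j$ batches and
$U_j=I_1\cup\dots\cup I_j$. Let $\mathcal P_j$ be the rounds that are pending just before
update $j$. These belong to batch $j$ or were undelivered at update $j-1$, so
$|\mathcal P_j|\le2b$. Define $\bar P_j$, $\bar J_j$ and $\bar\Gamma_j$ by the recursions of
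Algorithm~\ref{alg:main} with $\bar H_t$ and $\bar q_t$ in place of $H_t$ and $q_t$, keeping
the sets $I_j$ and the means of the actual run. Both $\bar P_j$ and $\bar\Gamma_j$ are
nondecreasing in $j$. The \emph{focus region}
\[
 K_j=\{x\in\R^d:\nm{x-\mu_i}{P_i}\le R\text{ for all }i\le j\}
\]
appears only in the analysis.

Let $\theta_i$ be the round at whose start update $i$ takes place, and let $\theta_0$ be
the first round of the epoch. Let $i^-<i$ be the last update before $i$ with a flush,
with $i^-=0$ if there is none. For $i\le j$, let $i^+$ be the first update in
$\{i,\dots,j\}$ with a flush, with $i^+=j$ if there is none. Then
\[
 B_j=W(\theta_0,\theta_j;1,n+1),\quad
 I_i=W(\theta_{i^-},\theta_i;\theta_{i-1},\theta_i),\quad
 \mathcal P_i\cap U_j=W(\theta_{i^-},\theta_i;\theta_{i-1},\theta_{i^+}).
\]
The set $\mathcal P_i\setminus I_i=W(\theta_{i^-},\theta_i;\theta_i,n+1)$ is also a window,
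and it has at most $b$ elements.

We show by induction that, whenever the epoch reaches batch $j$,
\begin{equation}\label{eq:ind}
 \tfrac12\bar P_i\preceq P_i\preceq2\bar P_i\preceq2n^2I_d
 \quad\text{and}\quad\bar\Gamma_{i-1}(\mu_i)\le49\rho\quad(i\le j),
 \qquad \sum_{i<j}s_i\le\frac{16dL}\eps .
\end{equation}
This is true for $j=1$, because $\nm x{P_1}^2\le4d^2L^2\le\rho$ on $\K$. Assume
\eqref{eq:ind} and suppose that update $j$ takes place. All rounds of $B_j$ are regular,
and there have been at most $N=64dL/\eps$ flushes. Thus $B_j\setminus U_j$ is a union of
at most $N+1$ windows with at most $b$ elements each. For sequences that are admissible
on $B_j$,
\[
 |\Delta_{U_j}|\le|\Delta_{B_j}|+|\Delta_{B_j\setminus U_j}|
 \why\le a CR\sqrt{mdL}+CRN\sqrt{bL}
 \why\le b C\sqrt{dbLm}+CNb
 \why\le c\frac{\rho}{2\eta}.
\]
In \texttt{(a)} we applied Lemma~\ref{lem:conc} twice, with $d\le N$, $dL^2\le m$ and
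$L^2\le b$. In \texttt{(b)} we used $R\sqrt L\le30\sqrt b$. For \texttt{(c)}, note that
$\sqrt{dbLm}=m\eps/A$, $Nb=64m\eps/A^2$ and $m\eps=\rho/\eta$.

Take $z$ with $\nm z{\bar P_{j+1}}^2=R^2/2$. The constant sequence $z$ is admissible by
\eqref{eq:ind}, so
$|z^\top(P_{j+1}-\bar P_{j+1})z|=\eta|\Delta_{U_j}(z,z)-\Delta_{U_j}(z,0)|\le\rho\le R^2/4$.
By homogeneity,
\begin{equation}\label{eq:cov}
 \tfrac12\bar P_{j+1}\preceq P_{j+1}\preceq2\bar P_{j+1}.
\end{equation}
In particular $P_{j+1}\succ0$. For $x\in K_j$, the sequence $u_t=x-\mu(t)$ is admissible. At
$x$ we have $J_j-\bar J_j=\frac\eta2(\Delta_{U_j}(u,u)+\Delta_{U_j}(u,0))$ and
$\Gamma_j-\bar\Gamma_j=\eta(\Delta_{U_j}(u,u)-\Delta_{U_j}(u,0))$. Hence
\begin{equation}\label{eq:unif}
 |J_j-\bar J_j|\le\rho\quad\text{and}\quad|\Gamma_j-\bar\Gamma_j|\le\rho
 \qquad\text{on }K_j\cap\operatorname{int}\K_\eps .
\end{equation}
Appendix~\ref{app:trace} proves the remaining estimate that we need.
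\begin{lemma}[Trace bound]\label{lem:trace}
Under \eqref{eq:ind}, $\bar P_{j+1}\preceq n^2I_d$ and $T(U_j)\le m\eps/8$.
\end{lemma}

\paragraph{Step 4: The mean moves slowly.}
The quantity $\bar\Gamma_{i-1}(x)^{1/2}$ is a seminorm of the tuple
$(x,(x-\mu(t))_{t\in U_{i-1}})$, and the tuples of $x$ and $x'$ are at distance
$\nm{x-x'}{\bar P_i}$. The triangle inequality gives
\begin{equation}\label{eq:tri}
 \bigl|\bar\Gamma_{i-1}(x)^{1/2}-\bar\Gamma_{i-1}(x')^{1/2}\bigr|
 \le\nm{x-x'}{\bar P_i}\le\bar\Gamma_{i-1}(x)^{1/2}+\bar\Gamma_{i-1}(x')^{1/2}.
\end{equation}
Since $\bar\Gamma_{i-1}(\mu_j)\le\bar\Gamma_{j-1}(\mu_j)\le49\rho$, it follows that
\begin{equation}\label{eq:means}
 \nm{\mu_j-\mu_i}{\bar P_i}\le14\sqrt\rho\quad(i\le j),\qquad\text{and so}\qquad\mu_j\in K_j .
\end{equation}
The central estimate of the proof is that, for every window $S\subseteq\mathcal P_j$ and
every $x\in K_j$,
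\begin{equation}\label{eq:key}
 \nm{\nabla q_S(x)}{G_j^{-1}}\le7b+3T(S).
\end{equation}
For the population part we use $G_j\succeq\nabla^2\Phi(\mu_j)$. If $t\in S$ was played in
batch $i$, then none of the updates $i,\dots,j-1$ had a flush, so
$s_i+\dots+s_{j-1}<1/4$. Applying Lemma~\ref{lem:barrier}(i) to each of these steps gives
$\nabla^2\Phi(\mu_j)\succeq(3/4)^2\nabla^2\Phi(\mu(t))$. By \eqref{eq:dual},
\[
 \nm{\nabla\bar q_S(x)}{G_j^{-1}}\le\frac43\sum_{t\in S}(2+2T_t)\le6b+3T(S).
\]
For the error we use $G_j\succeq P_{j+1}/\alpha$. By \eqref{eq:ind} and \eqref{eq:cov},
$P(t)\preceq4P_{j+1}$ on $S$, so every constant sequence $z$ with $\nm z{P_{j+1}}=R/2$ is
admissible. With $u'_t=x-\mu(t)$, Lemma~\ref{lem:conc} for $k=1$ yields
\[
 \nm{\nabla q_S(x)-\nabla\bar q_S(x)}{G_j^{-1}}
 \le\frac{2\sqrt\alpha}R\sup_z\Delta_S(z,u')\le C\sqrt{\alpha bdL}=C\sqrt{\rho b}
 \le\frac{Cb}{\sqrt L}\le b .
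\]
This proves \eqref{eq:key}.

At $\mu_j$, the function $J_j/\alpha$ has gradient $(\eta/\alpha)\nabla q_{I_j}(\mu_j)$ and
Hessian $G_j$. By \eqref{eq:key} and $T(I_j)\le2b/\eps$, the dual norm of this gradient is
at most $10\eta b/(\alpha\eps)=10/A^2$. Lemma~\ref{lem:barrier}(iii) therefore gives
\begin{equation}\label{eq:sj}
 s_j\le\frac{2\eta}\alpha\bigl(7b+3T(I_j)\bigr)\le\frac14 .
\end{equation}
The same bound holds for the earlier updates. Summing, and using $jb\le m$ and
Lemma~\ref{lem:trace},
\begin{equation}\label{eq:path}
 \sum_{i\le j}s_i\le\frac{16\eta m}\alpha=\frac{16dL}\eps .
\end{equation}

\paragraph{Step 5: The population minimizer lies in the focus region.}
By \eqref{eq:sj}, $\nm{\mu_{j+1}-\mu_j}{P_{j+1}}\le\sqrt\alpha\,s_j\le\sqrt\rho$. Suppose that
$\nm{x-\mu_{j+1}}{P_{j+1}}\le3\sqrt\rho$. For $i\le j$ we have $\bar P_i\preceq2P_{j+1}$, so
\eqref{eq:means} gives
\[
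 \nm{x-\mu_i}{P_i}\le\sqrt2\bigl(\nm{x-\mu_j}{\bar P_i}+\nm{\mu_j-\mu_i}{\bar P_i}\bigr)
 \le\sqrt2\,(4\sqrt2+14)\sqrt\rho\le R .
\]
Thus $K_j$ contains all such $x$, and in particular it contains $\mu_{j+1}$. If the epoch
continues, then $\Gamma_j(\mu_{j+1})<48\rho$, and \eqref{eq:unif} gives
$\bar\Gamma_j(\mu_{j+1})\le49\rho$. Together with \eqref{eq:cov}, Lemma~\ref{lem:trace} and
\eqref{eq:path}, this completes the induction.

Let $x_j$ be the minimizer of $\bar J_j$. Every point $x$ on the segment from $\mu_{j+1}$ to
$x_j$ has $\bar J_j(x)\le\bar J_j(\mu_{j+1})$. If such a point also has
$\nm{x-\mu_{j+1}}{P_{j+1}}\le3\sqrt\rho$, then $\nabla^2J_j\succeq P_{j+1}$ and \eqref{eq:unif}
give
\[
 \tfrac12\nm{x-\mu_{j+1}}{P_{j+1}}^2\le J_j(x)-J_j(\mu_{j+1})\le2\rho .
\]
So no point of the segment is at a distance in $(2\sqrt\rho,3\sqrt\rho]$ from $\mu_{j+1}$, and
hence $\nm{x_j-\mu_{j+1}}{P_{j+1}}\le2\sqrt\rho$. Using \eqref{eq:cov}, \eqref{eq:unif} and
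\eqref{eq:tri}, we conclude that
\begin{equation}\label{eq:xj}
 x_j\in K_j,\qquad
 \Gamma_j(\mu_{j+1})\le\rho+2\bar\Gamma_j(x_j)+2\nm{x_j-\mu_{j+1}}{\bar P_{j+1}}^2
 \le2\bar\Gamma_j(x_j)+17\rho .
\end{equation}

\paragraph{Step 6: The cost of the delays.}
Since $\mu_i$ minimizes $J_{i-1}$, we have
$J_i(\mu_{i+1})\ge J_{i-1}(\mu_i)+\eta q_{I_i}(\mu_{i+1})$. Also $J_0\ge0$. Put
$S_i=\mathcal P_i\cap U_j$. A round of $U_j$ belongs to $S_i$ from the batch in which it is
played through the update in which it is used. Therefore
\begin{align*}
 -J_j(\mu_{j+1})\le-\eta\sum_{i\le j}q_{I_i}(\mu_{i+1})
 &\why=a\eta\sum_{i\le j}\bigl(q_{S_i}(\mu_i)-q_{S_i}(\mu_{i+1})\bigr)\\
 &\why\le b\eta\sum_{i\le j}s_i\bigl(7b+3T(S_i)\bigr)
 \why\le c\frac{112\,\eta bdL}\eps+\frac{3\eta}2T(U_j).
\end{align*}
Equality \texttt{(a)} telescopes each $q_t$ from its value $q_t(\mu(t))=0$. For \texttt{(b)},
the increment of a quadratic is determined by its gradient at the midpoint
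$(\mu_i+\mu_{i+1})/2\in K_i$, where \eqref{eq:key} applies. For \texttt{(c)} we used
\eqref{eq:path}, together with $\sum_{i:t\in S_i}s_i\le1/2$ for each $t$, which follows from the
discarding rule and \eqref{eq:sj}. By \eqref{eq:rel} and Lemma~\ref{lem:trace}, the last
expression is at most $112\rho/A^2+3\rho/16\le\rho$. With \eqref{eq:unif} and \eqref{eq:xj},
\begin{equation}\label{eq:minJ}
 \bar J_j(x_j)\ge J_j(x_j)-\rho\ge J_j(\mu_{j+1})-\rho\ge-2\rho .
\end{equation}

\paragraph{Step 7: The regret of an epoch.}
Fix $y\in(1-\eps)\K_\eps$. If $z$ minimizes $\Phi$, then $-z/(2d)\in\K_\eps$ by
\eqref{eq:position}. Two applications of Lemma~\ref{lem:barrier}(ii) give
$\Phi(0)\le d\log(2d+1)$ and $\Phi(y)\le\Phi(0)+d\log(1/\eps)\le dL$. Hence
$J_0(y)\le\alpha dL+\rho/2\le2\rho$. Since $x_j\in K_j$, we may use $x=x_j$ in
Lemma~\ref{lem:switch} for all $t\in U_j$:
\begin{align*}
 \eta\sum_{t\in U_j}\bigl(\E_tf_t(A_t)-f_t(y)\bigr)
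 &\why\le a\frac\rho2+\eta\ip{\nabla\bar q_{U_j}(x_j)}{x_j-y}
   -\eta\sum_{t\in U_j}\ip{\nabla\bar q_t(x_j)}{x_j-\mu(t)}\\
 &\why=b\frac\rho2+\ip{\nabla J_0(x_j)}{y-x_j}-\eta\bar q_{U_j}(x_j)
   -\frac12\bigl(\bar\Gamma_j(x_j)-\nm{x_j}{P_1}^2\bigr)\\
 &\why\le c\rho+J_0(y)-\bar J_j(x_j)-\frac12\bar\Gamma_j(x_j)
 \ \why\le d\ 5\rho-\frac12\bar\Gamma_j(x_j).
\end{align*}
In \texttt{(a)} we used $2\eta T(U_j)+\eta\le\rho/2$. Equality \texttt{(b)} follows from
$\nabla\bar J_j(x_j)=0$ and the identity
$\ip{\nabla\bar q_t(x)}{x-\mu(t)}=\bar q_t(x)+\frac\lambda2\nm{x-\mu(t)}{\bar H_t}^2$. In
\texttt{(c)} we used the convexity of $J_0$ and $\nm{x_j}{P_1}^2\le\rho$, and \texttt{(d)}
follows from \eqref{eq:minJ}.

Now consider the rounds of the epoch up to time $n'$, and let $j$ be its last update by
that time. The rounds outside $U_j$ were discarded, are pending after update $j$, or
belong to batch $j+1$. By \eqref{eq:path} there are at most $(N+2)b\le m\eps=\rho/\eta$ of
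them, and each has regret at most one. Consequently
\begin{equation}\label{eq:epoch}
 \eta\sum_{t\le n'\text{ in the epoch}}\bigl(\E_tf_t(A_t)-f_t(y)\bigr)
 \le6\rho-\tfrac12\bar\Gamma_j(x_j)\le6\rho .
\end{equation}
If no update has taken place, the bound $6\rho$ holds because $b\le\rho/\eta$.

\paragraph{Step 8: Adding the epochs.}
By \eqref{eq:cov}, an epoch can close only through the restart test. In that case
\eqref{eq:xj} gives $\bar\Gamma_j(x_j)\ge15\rho$, so the sum in \eqref{eq:epoch} is negative.
At most one epoch is open at time $n'$, so the total over all epochs is at most
$6\rho/\eta=6m\eps$. For $x\in\K$ take $y=(1-\eps)^2x$. Convexity and $f_t\in[0,1]$ give
$f_t(y)\le f_t(x)+2\eps$, which adds at most $2m\eps$. This proves
Proposition~\ref{prop:copy}.

\section{Discussion}
For a common delay $\tau$ with $d^2\le\tau\le n/d-1$, Theorem~\ref{thm:main} and
Proposition~\ref{prop:lower} show that the minimax regret over the worst body is
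$\sqrt{d\tau n}$ up to logarithmic factors. In this range, one noisy value per round is as
useful as the whole loss function. For $\tau\le d^2$ and long horizons, the bound matches
the undelayed lower bound reported by \citet{mt0}, which we have not checked and do not
use. The theorem also applies to parallel queries. If each of $n$ losses is queried at $k$
points simultaneously, then the regret averaged over the $k$ queries is
$\widetilde O(d^{3/2}\sqrt{n/k}+\sqrt{dn})$, since this is a game with $kn$ rounds and delays
below $k$.

The result has some limitations. For $D=0$ the method of \citet{HZ} has a smaller
logarithmic factor and is cheaper to run, and we do not know whether the optimal delay
term can be reached with $O(d^2)$ operations per round and a gauge oracle. The lower
bound uses the cube, and the delay term may be smaller on bodies that have a barrier
with a small parameter, such as the ball. Finally, the proof needs the delay of a round
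to be fixed before the action of that round is drawn.

\appendix
\section{Regret switching}\label{app:switch}
Fix a regular round, condition on $\F_{t-1}$, and drop $t$ from the notation. Put
$W=X-\mu=P^{-1/2}Z$, whose covariance is at most $2L^{-2}I_d$. Adding an independent
centered Gaussian can only increase the mean of the convex function $\pi$, so
$\E\pi(W)\le(\sqrt2/L)\E\pi(Z)$. Moreover, $\pi(W)$ is a $\sqrt2/L$-Lipschitz function of $Z$.
By \eqref{eq:position} and Gaussian concentration, for large $A$,
\begin{equation}\label{eq:gauge}
 \E\pi(W)\le\tfrac1{24},\qquad\Pp(\pi(W)>\tfrac12)\le e^{-L},\qquad\E\pi(W)^4\le C .
\end{equation}
Since $e$ is Lipschitz, Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
 \bar g=\E\nabla e(X),\qquad\bar H=\E[\nabla e(X)W^\top]P,\qquad T=\E\ip{\nabla e(X)}W .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
Convexity and $e\ge0$ give $\ip{\nabla e(X)}W\le e(\mu+2W)$. By \eqref{eq:v} and
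\eqref{eq:gauge}, $T\le1+12\E\pi(W)/\eps\le1/\eps$.

For \eqref{eq:switch} we use the weight from \citet[Lemma~4]{BJLR},
\[
 w=1+\lambda\ip{x-\mu}{PW},\qquad\E w=1,\qquad
 \E[w\nabla e(X)]=\bar g+\lambda\bar H(x-\mu)=\nabla\bar q(x).
\]
Let $D_e(z)=e(z)-e(X)-\ip{\nabla e(X)}{z-X}$, so that $0\le D_e(z)\le(10/\eps)\|z-X\|$. Almost
surely,
\[
 \ip{\nabla e(X)}{y-\mu}=e(y)-e(\mu)+D_e(\mu)-D_e(y).
\]
Put $\omega=(|w-1|-1)_+$, so that $-\omega\le w\le2+\omega$. Multiplying the identity by $w$ and
taking expectations,
\[
 \ip{\nabla\bar q(x)}{y-\mu}\le e(y)-e(\mu)+2\E D_e(\mu)+\E[\omega(D_e(\mu)+D_e(y))].
\]
By \eqref{eq:ibp}, $\E D_e(\mu)=e(\mu)-\E e(X)+T$. Jensen's inequality gives $e(\mu)\le\E e(X)$,
so the first three terms on the right sum to at most $e(y)-\E e(X)+2T$. By
Lemma~\ref{lem:ext}, this is at most $f(y)-\E f(X/\pi_\eps(X))+2T$.

It remains to bound the last term. The variable $w-1$ is a centered Gaussian with variance
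at most $\lambda^2R^2=1/(4L)$. Hence
\[
 \E\omega^2\le\int_0^\infty4s\,e^{-2L(1+s)^2}\,ds\le e^{-2L}.
\]
Since $\|y-\mu\|\le4d$ and $\E\|W\|^2\le d$, the Cauchy--Schwarz inequality bounds the last term by
$(10/\eps)(4d+2\sqrt d)e^{-L}\le1/n$.
\end{proof}

\section{Trace bound}\label{app:trace}
\begin{proof}[Proof of Lemma~\ref{lem:trace}]
\textbf{Step 1.} We bound the growth of the inverse covariance. By \eqref{eq:ibp} and the
Cauchy--Schwarz inequality, $z^\top\bar H_tz\le(5/\eps)\|z\|\,\nm z{P(t)}$ for all $z$. In a
regular round $\|z\|\le(\sqrt2/L)\nm z{P(t)}$, so
\begin{equation}\label{eq:H}
 \nm{\bar H_t}\op\le\frac5\eps\nm{P(t)}\op^{1/2},\qquad\bar H_t\preceq\frac{P(t)}\eps .
\end{equation}
Let $p=\nm{\bar P_{j+1}}\op$. For $t\in U_j$ we have $P(t)\preceq2\bar P_{j+1}$, and therefore
$p\le L^2+(5\eta\lambda m/\eps)\sqrt{2p}$. By \eqref{eq:rel},
$\sqrt p\le L+8\eta\lambda m/\eps\le n$.

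\textbf{Step 2.} We order the Hessians by the time of play instead of the time of arrival.
For $0\le i\le j$, with $B_0=\emptyset$, let
\[
 \widetilde P_{i+1}=P_1+\eta\lambda\sum_{t\in U_j\cap B_i}\bar H_t .
\]
Then $\widetilde P_1=P_1$ and $\widetilde P_{j+1}=\bar P_{j+1}$. For $1\le i\le j$, the rounds that
contribute to $\widetilde P_{i+1}$ but not to $\bar P_i$ lie in $\mathcal P_i$. There are at most
$2b$ of them, and each has $\bar H_t\preceq2\bar P_i/\eps$ by \eqref{eq:H} and \eqref{eq:ind}.
Thus, by \eqref{eq:rel},
\[
 \widetilde P_{i+1}\preceq(1+4\eta\lambda b/\eps)\bar P_i\preceq2\bar P_i\preceq4P_i .
\]

\textbf{Step 3.} For positive definite $M$ and $M'$, the inequality $1-s\le-\log s$ applied to
the eigenvalues of $M^{-1}M'$ gives $\tr(M^{-1}(M-M'))\le\log(\det M/\det M')$. Hence
\[
 \eta\lambda T(U_j)=\sum_{i\le j}\tr\bigl(P_i^{-1}(\widetilde P_{i+1}-\widetilde P_i)\bigr)
 \le4\sum_{i\le j}\log\frac{\det\widetilde P_{i+1}}{\det\widetilde P_i}\le8d\log n .
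\]
Finally, $8d\log(n)/\lambda\le480\rho/A\le\rho/8$ and $\rho/\eta=m\eps$.
\end{proof}

\section{Concentration of the derivative estimates}\label{app:conc}
\begin{proof}[Proof of Lemma~\ref{lem:conc}]
\textbf{Step 1.} We write the summands in terms of $Z_t$. The terms involving $V_t$ in
\eqref{eq:est} are $\F_{t-1}$-measurable and cancel. With $a=P(t)^{1/2}u_t$ and
$a'=\lambda P(t)^{1/2}u'_t$, the summand of round $t$ is $Y_t\varphi_t-\E_t[Y_t\varphi_t]$, where $a$
and $a'$ are held fixed in the expectation and
\[
 \varphi_t=\ip a{Z_t}+\ip a{Z_t}\ip{a'}{Z_t}-\ip a{a'} .
\]
Suppose that $u_t,u'_t$ are $\F_{t-1}$-measurable with $P(t)$-norms at most $2R$. Then
$\|a\|\le2R$ and $\|a'\|\le1$, so $\E_t|\varphi_t|^r\le r!(CR)^r$ for all integers $r\ge1$.

\textbf{Step 2.} We truncate. In a regular round, let
\[
 \mathcal T_t=\bigl\{\pi(X_t-\mu(t))\le\tfrac12,\ |\xi_t|\le\sqrt L,\ \|Z_t\|^2\le n\bigr\}.
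\]
By \eqref{eq:gauge}, the noise assumption and \eqref{eq:rel}, $\Pp_t(\mathcal T_t^c)\le4e^{-L}$.
Outside an event of probability $4ne^{-L}$, $\mathcal T_t$ therefore holds in every regular round.
On $\mathcal T_t$ we have $\pi_\eps(X_t)\le2$ and $|Y_t|\le3\sqrt L$. We also have
$\E_t[Y_t^2\mid Z_t]\le2\pi_\eps(X_t)^2$. Consequently, for $r\ge2$,
\begin{equation}\label{eq:moments}
 \E_t|Y_t\varphi_t\mathbf 1_{\mathcal T_t}|^r\le8(3\sqrt L)^{r-2}\,r!\,(CR)^r .
\end{equation}
By \eqref{eq:v} and \eqref{eq:gauge}, $\E_t[Y_t^2\varphi_t^2]\le CR^2$. Truncation thus changes each
conditional mean by at most $CRe^{-L/2}\le1/n$.

\textbf{Step 3.} We treat fixed parameters. Fix $k$, the $4k$ integers that describe $k$ windows,
a size $s\le n$, two points $x,x'$, and for each of $u,u'$ one of the two forms in the definition
of admissibility. Select round $t$ if it lies in the union of the windows, it is regular, both
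$u_t$ and $u'_t$ have $P(t)$-norm at most $2R$, and fewer than $s$ rounds were selected before it.
Since $\tau_t$ is $\F_{t-1}$-measurable, so is this decision. Inequality \eqref{eq:moments} is
Bernstein's moment condition with variance $CR^2$ and scale $CR\sqrt L$. By Bernstein's inequality
for martingales, with probability at least $1-2e^{-(d+k)L}$,
\[
 \Bigl|\sum_{t\text{ selected}}\bigl(Y_t\varphi_t\mathbf 1_{\mathcal T_t}
 -\E_t[Y_t\varphi_t\mathbf 1_{\mathcal T_t}]\bigr)\Bigr|
 \le CR\Bigl(\sqrt{s(d+k)L}+(d+k)L^{3/2}\Bigr).
\]

\textbf{Step 4.} We take a union bound. Let $x,x'$ range over an $n^{-10}$-net of $\mathbb B_n$
with at most $(3n^{11})^d$ points. For a given $k$, the number of choices in Step~3 is at most
\[
 4n(n+1)^{4k}(3n^{11})^{2d}\le e^{(d+k)L/2}.
\]
Summing over $k\ge1$, all of these bounds hold outside an event of probability $4e^{-L}$.

Now let $S\ne\emptyset$, $u$ and $u'$ be as in the lemma. The points that define $u$ and $u'$ have
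Euclidean norm at most $2d+\sqrt2R/L\le n$. Replace them by the nearest points of the net. This
moves each $u_t$ and $u'_t$ by at most $\sqrt2n^{-9}$ in $P(t)$-norm. With $s=|S|$, the selected
rounds are then exactly those of $S$. The replacement changes $\varphi_t$ by at most
$Cn^{-9}(1+\|Z_t\|^2)$, so it changes $\Delta_S$ by at most one. By Step~2, removing the truncation
costs at most one more. Both errors are absorbed into $C$.
\end{proof}

\section{Regret of the combined algorithm}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove that, with probability at least $1-\delta/(2n)$, every $n'\le n$ satisfies
\begin{equation}\label{eq:prefix}
 \Reg_{n'}\le50A\Bigl(d^{3/2}L^{5/2}\sqrt{n'}+L\sqrt{dD'}\Bigr),\qquad D'=\sum_{t\le n'}b_t .
\end{equation}
There are at most $4n^2$ possible pairs of a level and a budget. Apply
Proposition~\ref{prop:copy} to each of them. By Azuma's inequality,
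$\sum_{t\le n'}(f_t(A_t)-\E_tf_t(A_t))\le\sqrt{2n'L}$ for all $n'$, outside an event of probability
$ne^{-L}$. The total failure probability is at most $33n^3e^{-L}\le\delta/(2n)$.

Let $n_k$ be the number of rounds $t\le n'$ of level $k$. The budgets used at this level are
distinct powers of two that do not exceed $n_k$, so their square roots sum to at most
$\frac72\sqrt{n_k}$. Against any $x\in\K$, level $k$ therefore contributes at most
$28A(dLb^{(k)}n_k)^{1/2}$. For $k=0$ this is at most $40Ad^{3/2}L^{5/2}\sqrt{n'}$. A round of level
$k\ge1$ has $b^{(k)}<2b_t$, so $\sum_{k\ge1}b^{(k)}n_k\le2D'$. At most $L$ levels occur, and the
Cauchy--Schwarz inequality bounds the contribution of the levels $k\ge1$ by $40AL\sqrt{dD'}$.
Adding these terms proves \eqref{eq:prefix}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:skip}]
The learner works in phases with timeouts $h=1,2,4,\dots$, and starts the algorithm of
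Theorem~\ref{thm:main} afresh in each phase, with the same $L$. If the observation of round $t$ is
missing at the end of round $t+h$, the algorithm is given the value $0$ in its place. It thus faces
the delays $\min\{\tau_t,h\}$, the losses $f_t\mathbf 1\{\tau_t\le h\}$ and the noise
$\xi_t\mathbf 1\{\tau_t\le h\}$. This game satisfies our assumptions, because $\tau_t$ is
$\F_{t-1}$-measurable. A phase stops just before the round that would take its cumulative backlog,
in this modified game, above $dh^2$.

Consider a phase of length $n_h$. A round with $\tau_t>h$ either adds $h$ to the cumulative backlog
or is among the last $h$ rounds of the phase, so there are at most $2dh$ such rounds. By
\eqref{eq:prefix}, the regret of the phase on the true losses is at most
$CA(d^{3/2}L^{5/2}\sqrt{n_h}+Ldh)$.

Fix $S$ and let $D_S=\sum_{t\notin S}\tau_t$. If the phase with timeout $h$ is stopped, then
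$dh^2<\sum_t\min\{\tau_t,h\}\le D_S+|S|h$, which implies $dh\le|S|+\sqrt{dD_S}$. The values of $dh$
over all phases therefore sum to at most $d+4(|S|+\sqrt{dD_S})$. Taking $S=\{1,\dots,n\}$ shows that
there are at most $\log_2n+2\le\min\{L,2n\}$ phases, so $\sum_h\sqrt{n_h}\le\sqrt{Ln}$. A union bound
over the phases finishes the proof.
\end{proof}

\section{Lower bound}\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $k=\lfloor n/(d(\tau+1))\rfloor\ge n/(2d(\tau+1))$. Cut the first $kd(\tau+1)$ rounds into $kd$
blocks of $\tau+1$ consecutive rounds, labelled by pairs $(i,r)$ with $i\le d$ and $r\le k$. Draw
independent uniform signs $\sigma_{ir}$. Use the loss $(1+\sigma_{ir}x_i)/2$ throughout block $(i,r)$,
and the zero loss in the remaining rounds. Nothing from a block is delivered before its last action
has been chosen, so the learner's expected loss is $1/2$ in each round of a block. The best vertex of
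the cube gives
\[
 \E\Reg_n=\frac{\tau+1}2\sum_{i=1}^d\E\Bigl|\sum_{r=1}^k\sigma_{ir}\Bigr|
 \ge\frac{(\tau+1)d}2\sqrt{\frac k3}\ge\frac15\sqrt{d(\tau+1)n},
\]
where the first inequality uses $\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}$. Some realization of the signs
has expected regret at least this average.
\end{proof}

\end{document}
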